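# Online Stochastic Matching on Graphs: The Regret–Delay Trade-off up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic matching model, items of finitely many classes arrive as independent Poisson processes and leave in pairs, along the edges of a simple graph. When the model is stabilizable, the matching rates of stable policies lie in a polytope whose degenerate vertices can be approached but not reached. Comte, Mathieu, Varma and Bušić showed that one can come within $\epsilon$ of such a vertex with delay $O(1/\epsilon)$, and Mathieu showed that this order is necessary.

We prove that, for every stabilizable model with known arrival rates and every degenerate vertex, the smallest delay of a stable policy is $C/\epsilon+O(1)$. The same holds when $\epsilon$ bounds the regret for a linear reward whose optimal dual prices are not unique. The constant $C$ is given by a variational formula over dual prices. It has a closed form when the support of the target has a single bipartite component. We also prove the conjecture of Comte et al. that their $k$-filtering policies converge to any given vertex, and we obtain the rate $O(1/k)$.

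## 1 Introduction.

Exchange programs and online marketplaces must decide whom to match while new participants keep arriving. Waiting for a better partner raises the value of a match, but it also lengthens the queues.

We study this conflict in the model of Comte, Mathieu, Varma and Bušić [3]. Classes are the nodes of a simple graph $G$ with incidence matrix $A$. Items of class $i$ arrive at rate $\lambda_i$, and each one is either matched on arrival with a waiting item of an adjacent class or queued. The long-run matching rates of a stable policy belong to the polytope
$$\Pi_{\ge0}=\{\nu\ge0:A\nu=\lambda\}.$$

### 1.1 Motivation.

A linear reward is maximized at a vertex of $\Pi_{\ge0}$. A vertex is degenerate, or *injective-only*, if it has fewer positive coordinates than there are classes. No stable policy attains such a vertex.

The main theorem of [3] provides policies that come within $\epsilon$ of it with delay $O(1/\epsilon)$, and a lower bound of the same order is now known [11]. These results leave the actual price of accuracy undetermined. On the four-class example of Section 4.3, the bound of [3] is $100/\epsilon$, whereas we find that the optimum is $1/(4\epsilon)+O(1)$.

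### 1.2 Contributions.

All results concern a fixed stabilizable problem $(G,\lambda)$ on a simple graph. Policies may depend on $\lambda$ and cannot see future arrivals.

First, we determine the trade-off up to a bounded term (Theorem 1). The smallest delay of a stable policy whose rates are within $\ell_1$ distance $\epsilon$ of an injective-only vertex is
$$C/\epsilon+O(1),$$
with the same constant $C$ in the upper and lower bounds. The theorem also covers the regret for any reward vector whose optimal dual prices are not unique, even if a whole face of $\Pi_{\ge0}$ is optimal. For all other reward vectors, zero regret is compatible with finite delay.

Second, we describe $C$ (Definition 2). For the regret, it depends only on the polytope of optimal dual prices and on the arrival rate of each bipartite component of the optimal support. We compute it when there is one such component and, for the regret, when no edge joins two of them (Corollary 1). In the latter case, an explicit threshold rule attains the bound.

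Finally, we prove Conjecture 1 of [3] on $k$-filtering policies, with a rate of convergence that is tight at injective-only vertices (Theorem 2).

Two ingredients produce the bounded remainder. One is an exact convolution identity between the generators of a symmetric random walk and of a Brownian motion, which compares the two control problems without any regularity theory. The other is a matching rule that follows a controlled walk, in any dimension, with a bounded mean number of extra items.

### 1.3 State of the art.

**Approaching a vertex.** Theorem 1 of [3] gives the $O(1/\epsilon)$ upper bound through $\epsilon$-filtering policies. Theorem 2 of [3] gives an $\Omega(1/\epsilon)$ lower bound on the second moment of the queues. Mathieu [11, Corollary 5.5] proved the conjectured $\Omega(1/\epsilon)$ bound on the first moment, for all policies and also on hypergraphs. These are the closest results to ours, and together they fix the order of the trade-off.

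**Reward maximization.** Nazari and Stolyar [12] approach the optimal reward by planning matches before the items are available. Kerimov, Ashlagi and Gurvich [8], Gupta [5], and Wei, Xu and Yu [16] obtain bounded cumulative regret under general position conditions. These conditions exclude the degeneracy studied here.

**Workload relaxations.** Bušić and Meyn [2] minimize the holding cost of bipartite models in heavy traffic up to an additive constant. Nguyen, Bušić and Meyn [14] extend this to general graphs, and Nguyen and Bušić [13] to hypergraphs. These works have no rewards and assume a single bottleneck, so their relaxed problem is one-dimensional.

**Singular control.** The reduction of a Brownian network with costly activities to a workload problem is due to Harrison and Williams [6]. Hynd [7] gives min–max formulas for the value of ergodic singular control, and our formula for $C$ is of that type.

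### 1.4 Outline.

**Section 2** defines the model and the performance criteria. **Section 3** introduces the polytope of prices and the constant $C$. **Section 4** presents the matching rule, the main theorem and the closed forms. **Section 5** treats $k$-filtering. The longer proofs are given in full in the appendices.

## 2 Stochastic dynamic matching.

### 2.1 Arrivals and policies.

The graph $G=(V,E)$ has $n$ nodes and $m$ edges. The rates $\lambda_i$ are positive, and we choose the time unit so that they sum to $1$. The classes $I_0,I_1,\dots$ of the successive items are then i.i.d. with law $\lambda$. We write $\mathbb 1_i$ for a unit vector.

Let $Q_t\in\mathbb N^n$ be the vector of queue sizes found by item $t$, with $Q_0=0$. The decision $J_t$ takes one of two forms:

- $J_t=\bot$, in which case $Q_{t+1}=Q_t+\mathbb 1_{I_t}$;
- $J_t$ is a neighbor of $I_t$ with a non-empty queue, in which case $Q_{t+1}=Q_t-\mathbb 1_{J_t}$.

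A *rule* chooses $J_t$ from $I_0,\dots,I_t$ and independent randomness. As in [3, Section 2], a *stable policy* is a rule driven by an irreducible positive recurrent Markov chain whose state determines $Q_t$. It is *random size-based* if this state is $Q_t$ itself.

We assume throughout that a stable policy exists. By [3, Proposition 3], this holds if and only if $A$ has rank $n$ and $\Pi_{\ge0}$ contains a vector $\nu^\circ$ with positive coordinates. The rank condition means that $G$ has no bipartite component.

*Match-the-longest* (ML) on a subgraph matches an incoming item with the longest non-empty queue among its neighbors in that subgraph. If there is none, the item is queued.

### 2.2 Performance.

For a stable policy $\Phi$, let $\mu(\Phi)_e$ be the stationary probability that a step makes a match along $e$, so that $\mu(\Phi)\in\Pi_{\ge0}$. Let $D(\Phi)$ be the stationary mean of $\|Q_t\|_1$. By Little's law, this is also the *delay*. The next definition covers both the regret and the distance to a vertex.

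**Definition 1 (Target and loss).** Let $\mu\in\Pi_{\ge0}$ have support $E^\star$, and write $G^\star=(V,E^\star)$ and $F=E\setminus E^\star$. Let $\Gamma\subset\mathbb R^F$ be a compact convex set containing a vector $\gamma^\circ$ with positive coordinates. We call $(\mu,\Gamma)$ a *target*, and we set
$$g(x)=\max_{\gamma\in\Gamma}\gamma\cdot x,\qquad x\in\mathbb R^F_{\ge0}.$$
The *loss* of $\nu\in\Pi_{\ge0}$ is $g(\nu_F)$. The loss of a stable policy is $\ell(\Phi)=g(\mu(\Phi)_F)$.

**Proposition 1.**

1. *For every $r\in\mathbb R^m$, the regret $\max_{\nu'\in\Pi_{\ge0}}r\cdot\nu'-r\cdot\nu$ is the loss of a target in which $\Gamma$ is a singleton.*
2. *For every vertex $\mu$ of $\Pi_{\ge0}$, the distance $\|\nu-\mu\|_1$ is the loss of a target $(\mu,\Gamma)$.*

*Proof.* (1) By strict complementarity [4], there are an optimal $\mu$ and an optimal solution $y^\circ$ of the dual program $\min\{\lambda\cdot y:A^\top y\ge r\}$ such that $A^\top y^\circ-r$ is zero on $E^\star$ and positive on $F$. Let $\gamma^\circ$ be its restriction to $F$. The regret of $\nu$ is $\lambda\cdot y^\circ-r\cdot\nu=\gamma^\circ\cdot\nu_F$.

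(2) Split the columns of $A$ into $A^\star$ and $A_F$. Since $\mu$ is a vertex, $A^\star$ has a left inverse $(A^\star)^+$. With $M=(A^\star)^+A_F$, the equation $A\nu=A\mu$ gives $\nu_{E^\star}-\mu_{E^\star}=-M\nu_F$. Hence
$$\|\nu-\mu\|_1=\mathbf 1\cdot\nu_F+\|M\nu_F\|_1,$$
where $\mathbf 1$ is the all-ones vector. Take $\Gamma=\{\mathbf 1+M^\top y:\|y\|_\infty\le1\}$. ∎

## 3 Polytope of prices.

We fix a target $(\mu,\Gamma)$ from now on.

### 3.1 Imbalances.

Let $p$ be the number of bipartite components of $G^\star$. Component $h$ has parts $V_h^+$ and $V_h^-$, and total arrival rate $\Lambda_h$. Let $S$ be the $p\times n$ matrix whose row $h$ is $1$ on $V_h^+$, $-1$ on $V_h^-$ and $0$ elsewhere. The *imbalance* $W_t=SQ_t$ satisfies $\|W_t\|_1\le\|Q_t\|_1$.

The next lemma shows that ML on $G^\star$ controls everything except the imbalance. Its quadratic test function is the usual one for ML [10, 3]. Let $\mu_{\min}$ be the smallest positive coordinate of $\mu$.

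**Lemma 1.** *There is a function $\Delta:\mathbb N^n\to\mathbb R_{\ge0}$ such that, from any $q\in\mathbb N^n$, one step of ML on $G^\star$ changes $\|q\|_2^2$ by $1-2\Delta(q)$ on average, and*
$$\|q\|_1\le\|Sq\|_1+\frac{2n}{\mu_{\min}}\Delta(q).\tag{1}$$

*Proof.* See Appendix A.1. ∎

If $p=0$, the drift is at most $1-\mu_{\min}\|q\|_1/n$, so ML on $G^\star$ is stable with zero loss and finite delay. **In the rest of Sections 3 and 4, we assume $p\ge1$.** A vertex has $p=n-|E^\star|$, so it satisfies this assumption exactly when it is injective-only.

Let $s_i$ be column $i$ of $S$. For $e=\{i,j\}$, set $b_e=s_i+s_j$, and let $B$ be the matrix with columns $(b_e)_{e\in F}$. We have $b_e=0$ on $E^\star$, so $S\lambda=SA\mu=0$. Consequently, $\xi_t=s_{I_t}$ equals each of $\pm\mathbb 1_h$ with probability $\Lambda_h/2$, and is zero otherwise. Moreover,
$$W_{t+1}=\begin{cases}W_t+\xi_t-b_e&\text{if step }t\text{ makes a match along }e\in F,\\ W_t+\xi_t&\text{otherwise.}\end{cases}\tag{2}$$

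The matrix $SA$ has rank $p$, hence so does $B$. Also, $B\nu_F^\circ=S\lambda=0$ with $\nu^\circ_F>0$. These two facts give
$$B\,\mathbb R^F_{\ge0}=\mathbb R^p.\tag{3}$$

For $\gamma\in\Gamma$, define the *polytope of prices*
$$P_\gamma=\{z\in\mathbb R^p:\ b_e\cdot z\le\gamma_e\text{ for all }e\in F\}.$$
It may be empty. By (3), each vector $\pm\mathbb 1_h$ equals $By$ for some $y\ge0$, and then $\pm z_h\le g(y)$ on $P_\gamma$. All these polytopes therefore lie in one bounded box.

For the regret, the optimal dual solutions are exactly the vectors $y^\circ-S^\top z$ with $z\in P_{\gamma^\circ}$. Indeed, a feasible dual solution is optimal if and only if it is tight on $E^\star$, and the rows of $S$ span the left kernel of the incidence matrix of $G^\star$. Since $P_{\gamma^\circ}$ contains a neighborhood of $0$, we have $p\ge1$ exactly when the optimal dual prices are not unique.

### 3.2 The trade-off constant.

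The random walk with steps $\xi_t$ and the Brownian motion with the same covariance have generators
$$\hat Lu(w)=\sum_{h=1}^p\frac{\Lambda_h}2\big[u(w+\mathbb 1_h)+u(w-\mathbb 1_h)-2u(w)\big],\qquad Lu=\sum_{h=1}^p\frac{\Lambda_h}2\,\partial_h^2u.$$

**Definition 2 (Trade-off constant).** For a non-empty compact convex set $P\subset\mathbb R^p$, let
$$\eta(P)=\sup_u\ \inf_{w\in\mathbb R^p}\big[Lu(w)+\|w\|_1\big],\tag{4}$$
where $u$ ranges over the $C^2$ functions with bounded second derivatives and $\nabla u\in P$ everywhere. Set
$$C=\frac14\sup\big\{\eta(P_\gamma)^2:\ \gamma\in\Gamma,\ P_\gamma\ne\emptyset\big\}.$$

A linear $u$ shows that $\eta(P)\ge0$, and $\eta$ is non-decreasing for inclusion. For the regret, $C=\eta(P_{\gamma^\circ})^2/4$.

**Proposition 2.** *If $P$ is a product of intervals of lengths $\omega_1,\dots,\omega_p$, then $\eta(P)=\sum_h\sqrt{\Lambda_h\omega_h/2}$. In particular, $0<C<\infty$.*

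*Proof.* Let $a_h=\sqrt{\Lambda_h\omega_h/2}$. Take $u(w)=\sum_hu_h(w_h)$ with $\frac{\Lambda_h}2u_h''(t)=(a_h-|t|)^+$. Since $\int u_h''=\omega_h$, we can choose the constants of integration so that $\nabla u\in P$. This gives $\eta(P)\ge\sum_ha_h$.

Conversely, suppose that $\nabla u\in P$. For any $t_h>0$, the average of $Lu+\|\cdot\|_1$ over $\prod_h[-t_h,t_h]$ is at most
$$\sum_h\Big(\frac{\Lambda_h\omega_h}{4t_h}+\frac{t_h}2\Big).$$
Letting $t_h\to a_h$ gives $\eta(P)\le\sum_ha_h$.

Lastly, $P_{\gamma^\circ}$ contains a box with positive sides, and one bounded box contains every $P_\gamma$. ∎

### 3.3 From Brownian motion to the random walk.

Let $\varphi(w)=\max_{z\in P}z\cdot w$. Call a function $v$ *$P$-Lipschitz* if $v(w)-v(w')\le\varphi(w-w')$ for all $w,w'\in\mathbb R^p$. For a $C^1$ function, this is equivalent to $\nabla v\in P$. For $\theta>0$, the random-walk counterpart of (4) is
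$$\hat\eta(P,\theta)=\sup_{v\ P\text{-Lipschitz}}\ \inf_{w\in\mathbb R^p}\big[\hat Lv(w)+\theta\|w\|_1\big].$$

**Proposition 3.** *There is a constant $c_0>0$, depending only on $\Lambda_1,\dots,\Lambda_p$, such that*
$$\big|\hat\eta(P,\theta)-\eta(P)\sqrt\theta\,\big|\le c_0\theta$$
*for every non-empty compact convex $P$ and every $\theta>0$.*

*Proof.* See Appendix A.2. ∎

## 4 Optimal trade-off between loss and delay.

### 4.1 Plans and the tracking rule.

We first control the imbalance as if matches along $F$ could be fractional and instantaneous. We then execute these matches with real items. For a random sequence $f$, write
$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ef_t.$$

**Definition 3 (Plan).** A *plan* of radius $R\ge1$ and rate $x\in\mathbb R^F_{\ge0}$ is a uniformly bounded sequence $U_t\in\mathbb R_{\ge0}^F$ such that:

- $U_t$ is a function of $I_0,\dots,I_t$;
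- the sequence $Y_0=0$, $Y_{t+1}=Y_t+\xi_t-BU_t$ satisfies $\|Y_t\|_1\le R$ for all $t$;
- $T^{-1}\sum_{t<T}U_t\to x$ almost surely.

Its *holding cost* is $H=\langle\|Y\|_1\rangle$.

The *tracking rule* executes a plan through *orders*. Each order produces one match along an edge of $F$, and at most one order is open at a time. Let $N_t\in\mathbb N^F$ count the orders opened before step $t$, and set
$$O_t=\sum_{s<t}U_s-N_t,\qquad Z_t=Y_t+BO_t=\sum_{s<t}\xi_s-BN_t.$$
Thus $O_t$ is the backlog of planned matches. Each incoming item is marked independently with probability $\kappa=\mu_{\min}/(4n)$. Step $t$ proceeds as follows.

1. Before the item arrives, suppose that no order is open and that some edge has $O_{t,e}\ge1$. Among these edges, open an order on one that maximizes $b_e\cdot Z_t$.
2. An open order on $\{i,j\}$, with $i<j$, first waits for a marked class-$i$ arrival and sets it aside. It then waits for a marked class-$j$ arrival, matches the two items, and closes.
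3. Any arrival not taken by an order is handled by ML on $G^\star$, which ignores the item set aside.

**Proposition 4.** *There are constants $\beta,c_1>0$, depending only on $(G,\lambda,\mu)$, with the following property. For every plan with $\|x\|_1\le\beta$, the tracking rule makes matches along $F$ at long-run rate $x$ almost surely, and*
$$\langle\|Q\|_1\rangle\le H+c_1\big(1+R\|x\|_1\big).$$

*Proof.* See Appendix B.1. ∎

### 4.2 Main result.

**Theorem 1.** *Let $(G,\lambda)$ be a stabilizable problem on a simple graph, and let $(\mu,\Gamma)$ be a target whose support graph has $p\ge1$ bipartite components. Let $C\in(0,\infty)$ be given by Definition 2. There is a constant $c$, depending only on $(G,\lambda,\mu,\Gamma)$, such that the following statements hold.*

1. *For every $\epsilon>0$, some stable random size-based policy $\Phi$ satisfies $\ell(\Phi)\le\epsilon$ and $D(\Phi)\le C/\epsilon+c$.*
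2. *For every $\epsilon>0$, every stable policy $\Phi$ with $\ell(\Phi)\le\epsilon$ satisfies $D(\Phi)\ge C/\epsilon-c$.*

*In particular, both statements hold for $\ell(\Phi)=\|\mu(\Phi)-\mu\|_1$ when $\mu$ is an injective-only vertex, and for the regret when the optimal dual prices are not unique.*

*Sketch of the proof (see Appendices B.2–B.4 for the complete proof).* Charge $\theta$ per waiting item and per step. Applying a $P_\gamma$-Lipschitz test function to (2) gives $\ell+\theta D\ge\hat\eta(P_\gamma,\theta)$. Proposition 3 then yields the lower bound.

In the other direction, a convex Bellman equation gives a plan with $g(x)+\theta H\le2\sqrt{C\theta}+O(\theta)$. Its radius is $O(\theta^{-1/2})$ and its rate is $O(\theta^{1/2})$, so tracking it costs only $O(1)$ extra items. A convexity argument converts the price $\theta$ into the constraint $\epsilon$. ∎

### 4.3 Closed forms.

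**Corollary 1.**

1. *Suppose that the loss is the regret and that no edge of $G$ joins two distinct bipartite components of $G^\star$. Then $P_{\gamma^\circ}$ is a box. If its sides have lengths $\omega_h$, then*
$$C=\frac18\Big(\sum_{h=1}^p\sqrt{\Lambda_h\omega_h}\Big)^2.$$
2. *Suppose that $p=1$. Then, for any loss,*
$$C=\frac{\Lambda_1}8\min\Big\{g(x):\ x\ge0,\ \sum_{e:\,b_e>0}b_ex_e=\sum_{e:\,b_e<0}|b_e|x_e=1\Big\}.$$

*Proof.* (1) Each $b_e$ has at most one non-zero coordinate, so Proposition 2 applies.

(2) Let $\mathcal X$ be the feasible set of the minimum. If $P_\gamma\ne\emptyset$, then $\gamma_e\ge0$ whenever $b_e=0$. In this case,
$$\inf_{x\in\mathcal X}\gamma\cdot x=\min_{b_e>0}\frac{\gamma_e}{b_e}+\min_{b_e<0}\frac{\gamma_e}{|b_e|},$$
which is the length of the interval $P_\gamma$. If $P_\gamma=\emptyset$, the infimum is negative. Proposition 2 therefore gives $C=\frac{\Lambda_1}8\sup_\gamma\inf_x\gamma\cdot x$. Since $\Gamma$ is compact and convex, the minimax theorem [15] allows us to exchange the supremum and the infimum. ∎

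**Remark 1 (Explicit thresholds).** In case (1), let $2k_h+1$ be the smallest odd integer that is at least
$$\frac{\sqrt{\Lambda_h\omega_h}}{2\epsilon}\sum_{h'}\sqrt{\Lambda_{h'}\omega_{h'}}.$$
Whenever an arrival pushes coordinate $h$ of $Y$ out of $[-k_h,k_h]$, plan $1/\|b_e\|_1$ matches along an edge $e$ that pushes it back. Choose this edge to minimize $\gamma_e^\circ/\|b_e\|_1$.

The chain $Y$ has a symmetric transition matrix, so its stationary law is uniform. Therefore
$$g(x)=\sum_h\frac{\Lambda_h\omega_h}{2(2k_h+1)}\le\epsilon,\qquad H=\sum_h\frac{k_h(k_h+1)}{2k_h+1}\le\frac C\epsilon+\frac p2.$$
For small $\epsilon$, Proposition 4 shows that the tracking rule has regret at most $\epsilon$ and time-average queue length at most $C/\epsilon+O(1)$.

**Example 1 (Diamond).** Take the edges $12,13,23,24,34$, the rates $\lambda=(2,3,3,2)/10$, and the vertex $\mu=(2,0,1,0,2)/10$. Then $p=1$, $\Lambda_1=1$, $b_{13}=2$ and $b_{24}=-2$. The only point of $\mathcal X$ is $(\frac12,\frac12)$, and it corresponds to the direction $\frac12(-1,1,0,1,-1)$ from $\mu$.

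For the distance to $\mu$, we obtain $C=1/4$. The constants in the proof of [3, Theorem 1] give the bound $100/\epsilon$ for small $\epsilon$.

For the regret with $r=(1,2.9,1,-1,1)$, we obtain $C=0.05/8=0.00625$. This instance is simulated in [3, Section 6.1.3]. At regret about $2.5\cdot10^{-4}$, the product of delay and regret reported there is about $0.0063$ for $k$-filtering and $0.0124$ for $\epsilon$-filtering. These values suggest that $\epsilon$-filtering loses a factor of two on this instance, which we do not prove.

### 4.4 Connections to the literature.

Several of our tools are borrowed. The imbalance and the random marking of arrivals appear in [3]. Planning matches before executing them comes from [12]. Comparing a matching model with a workload relaxation follows [2, 14], and [13] also keeps a bounded reserve of items. Smoothing a subsolution to compare a difference scheme with a Bellman equation is the method of Krylov [9]. Here we choose two kernels so that the smoothing has no consistency error (Lemma 2).

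This choice uses the symmetry of $\xi_t$, which is automatic on simple graphs and can fail on hypergraphs. Our theorem does not cover hypergraphs or clairvoyant policies, both of which are allowed in the order bound of [11]. The size-based policy in Theorem 1 comes from an existence argument, and we claim no closed form for $C$ in general.

## 5 Application to $k$-filtering.

The *$k$-filtering policy* $\Phi_k$ of [3] applies ML on $G^\star$ when $\|Q_t\|_\infty<k$, and ML on $G$ otherwise. Conjecture 1 of [3] states that, for every vertex $\mu$, these policies are stable and $\mu(\Phi_k)\to\mu$. Stability is proved there, and convergence is left open.

Let $\delta=\min_e\nu_e^\circ/n$. The support graph of $\nu^\circ$ is $G$, which has no bipartite component. Lemma 1 applied to $\nu^\circ$ therefore shows that ML on $G$ satisfies
$$\mathbb E\big[\|Q_{t+1}\|_2^2-\|Q_t\|_2^2\mid Q_t=q\big]\le1-\delta\|q\|_1,\qquad q\in\mathbb N^n.\tag{5}$$

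**Theorem 2.** *Let $(G,\lambda)$ be stabilizable, let $\mu\in\Pi_{\ge0}$, and let $k\ge1$. Then $\Phi_k$ is stable, and*
$$\sum_{e\in F}\mu(\Phi_k)_e\le\frac1{\delta k},\qquad D(\Phi_k)\le nk+\frac1\delta.$$
*If $\mu$ is a vertex, then $\|\mu(\Phi_k)-\mu\|_1=O(1/k)$. If this vertex is injective-only, the distance is $\Theta(1/k)$ and the delay is $\Theta(k)$.*

*Proof.* By Lemma 1 and (5), the drift of $\|q\|_2^2$ under $\Phi_k$ is at most
$$1-\delta\|q\|_1\,\mathbf 1\{\|q\|_\infty\ge k\}.$$
From any non-empty state, the arrival of a $G^\star$-neighbor of a waiting item removes one item. Hence the chain is irreducible on the states reachable from $0$, and Foster's criterion gives stability.

Summing the drift from $Q_0=0$ and applying Fatou's lemma gives, in steady state,
$$\mathbb E\big[\|Q\|_1\mathbf 1\{\|Q\|_\infty\ge k\}\big]\le1/\delta.$$
This yields the delay bound, as well as $\mathbb P(\|Q\|_\infty\ge k)\le1/(\delta k)$. Matches along $F$ occur only on this event, which proves the bound on their rate. The last two claims follow from Proposition 1(2) and Theorem 1(2). ∎

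## A Supplementary material of Section 3.

### A.1 Proof of Lemma 1.

Neighbors and walks are taken in $G^\star$. This graph has no isolated node, because $A\mu=\lambda>0$. Fix $q$, and define
$$d_i=\begin{cases}q_i&\text{if all neighbors of }i\text{ have empty queues},\\-\max_{j\sim i}q_j&\text{otherwise.}\end{cases}$$
Under ML, a class-$i$ arrival changes $\|q\|_2^2$ by $1+2d_i$.

Every edge $\{i,j\}\in E^\star$ satisfies $d_i+d_j\le0$. Indeed, if $d_i>0$, then $d_i=q_i$ and $d_j\le-q_i$, and likewise with $i$ and $j$ exchanged. Since $A\mu=\lambda$, we obtain
$$\sum_i\lambda_id_i=-\Delta(q),\qquad\text{where}\quad\Delta(q)=\sum_{\{i,j\}\in E^\star}\mu_{ij}\,|d_i+d_j|.$$
This proves the drift identity.

Now suppose that $q_i,q_j>0$ and that an odd walk joins $i$ to $j$, where $i=j$ is allowed. Choose neighbors $i'$ of $i$ and $j'$ of $j$. Then $d_{i'}+d_{j'}\le-q_i-q_j$.

An odd walk also joins $i'$ to $j'$. A shortest one lifts to a path in the bipartite double cover, so it uses each edge at most twice. The alternating sum of $d_a+d_b$ over its edges $\{a,b\}$ equals $d_{i'}+d_{j'}$. Hence
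$$q_i+q_j\le2\Delta(q)/\mu_{\min}.$$

This bounds every queue of a non-bipartite component by $2\Delta(q)/\mu_{\min}$. It does the same in a bipartite component whose two parts both hold items. In any other bipartite component $h$, the number of items is exactly $|(Sq)_h|$. Summing over components gives (1). ∎

### A.2 Proof of Proposition 3.

**Lemma 2.** *There are smooth probability densities $K$ and $\hat K$ on $\mathbb R^p$ such that*
$$\hat LK=L\hat K.$$
*Both densities and all their derivatives are $O((1+\|w\|_2)^{-p-2})$.*

*Proof.* Let $\psi$ be a smooth radial function with $\nabla\psi(y)=y\,(1+\|y\|_2^2)^{-p/2}$. Its derivatives of order $j\ge1$ are $O((1+\|y\|_2)^{2-p-j})$, and its Laplacian is
$$f(y)=p\,(1+\|y\|_2^2)^{-(p+2)/2}>0.$$
Take $\rho$ large enough that $\tau_h=1/(\rho\sqrt{\Lambda_h})\le1$ for all $h$. Set $\Psi(w)=\psi(y)$, where $y_h=\tau_hw_h$. Then $2\rho^2L\Psi(w)=f(y)$, and Taylor's formula gives
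$$2\rho^2\hat L\Psi(w)=f(y)+\sum_h\tau_h^2\int_{-1}^1\frac{(1-|t|)^3}6\,\partial_h^4\psi(y+t\tau_h\mathbb 1_h)\,dt.\tag{6}$$

Each integral in (6) is bounded in absolute value by $f(y)$ times a constant that depends only on $p$. Hence $\hat L\Psi>0$ when $\rho$ is large enough.

Moreover, $\partial_h^4\psi$ is integrable over $\mathbb R^p$. Its integral is zero, because $\partial_h^3\psi$ vanishes at infinity. So $L\Psi$ and $\hat L\Psi$ have the same finite integral.

Divide them by this integral to obtain $K$ and $\hat K$, respectively. The identity holds because $L$ and $\hat L$ commute. The decay follows from (6) and the bounds on the derivatives of $\psi$. ∎

*Proof of Proposition 3.* Let $c_0$ be the larger of $\int\|w\|_1K(w)\,dw$ and $\int\|w\|_1\hat K(w)\,dw$. It is finite by Lemma 2. The decay in that lemma also allows convolution with any Lipschitz function $v$, and differentiation under the integral. Thus
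$$K*\hat Lv=\hat L(K*v)=L(\hat K*v).\tag{7}$$
Convolution with a probability density preserves the $P$-Lipschitz property.

The substitution $u\mapsto\theta^{-1/2}u(\theta^{1/2}\,\cdot)$ preserves the class of functions in (4). Over this class, it gives
$$\sup_u\inf_w\big[Lu(w)+\theta\|w\|_1\big]=\eta(P)\sqrt\theta.$$

Suppose that $u$ is in this class and $Lu+\theta\|\cdot\|_1\ge a$. By (7),
$$\hat L(K*u)(w)=(\hat K*Lu)(w)\ge a-\theta\|w\|_1-c_0\theta.$$
Hence $\hat\eta(P,\theta)\ge\eta(P)\sqrt\theta-c_0\theta$.

Conversely, suppose that $v$ is $P$-Lipschitz and $\hat Lv+\theta\|\cdot\|_1\ge a$. The function $u=\hat K*v$ is smooth, and $\nabla u\in P$. Its second derivatives $\partial_h\hat K*\partial_{h'}v$ are bounded. By (7),
$$Lu(w)=(K*\hat Lv)(w)\ge a-\theta\|w\|_1-c_0\theta.$$
Hence $\eta(P)\sqrt\theta\ge\hat\eta(P,\theta)-c_0\theta$. ∎

## B Supplementary material of Section 4.

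### B.1 Proof of Proposition 4.

In this proof, the constants in $O(\cdot)$ depend only on $(G,\lambda,\mu)$. Write $\mathcal E=1+R\|x\|_1$.

Let $\sigma_t$ indicate that an order is opened at step $t$. Let $\chi_t$ indicate that an order is open when item $t$ arrives. Both are measurable with respect to the history $\mathcal F_t$ of the classes and marks of items $0,\dots,t-1$. Since $O_t\ge0$, we have $\langle\sigma\rangle\le\|x\|_1$. If $\chi_t=0$, all coordinates of $O_t$ are less than $1$.

**Choosing the next order.** There is $\alpha>0$, depending only on $B$, such that $\alpha\|y\|_1\le\|By\|_2$ whenever $y$ is supported on linearly independent columns of $B$.

Suppose that an order on $e_t$ is opened at step $t$. Let $F_t=\{e:O_{t,e}\ge1\}$ and $z=\sum_{e\in F_t}O_{t,e}b_e$. Since $\|b_e\|_1\le2$, we have $\|Z_t-z\|_2\le R+2m$.

By Carathéodory's theorem for cones, $z=By$ for some $y\ge0$ supported on linearly independent columns indexed by $F_t$. The identity $\|z\|_2^2=\sum_ey_e\,b_e\cdot z$ then shows that $b_e\cdot z\ge\alpha\|z\|_2$ for some $e\in F_t$. By the choice of $e_t$,
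$$b_{e_t}\cdot Z_t\ge\alpha\|Z_t\|_2-(\alpha+2)(R+2m).\tag{8}$$

**Bounding the imbalance.** We have $Z_{t+1}=Z_t-\sigma_tb_{e_t}+\xi_t$, where $\xi_t$ is centered and independent of $\mathcal F_t$. Therefore
$$\mathbb E\big[\|Z_{t+1}\|_2^2-\|Z_t\|_2^2\mid\mathcal F_t\big]\le5-2\sigma_t\,b_{e_t}\cdot Z_t.$$
Summing from $Z_0=0$ and using (8) gives $\langle\sigma\|Z\|_1\rangle=O(\mathcal E)$.

An order opened at step $t$ lasts $\tau$ steps. Given $\mathcal F_t$, this duration is the sum of two geometric variables with parameters at least $\kappa\min_i\lambda_i$. During these steps, $\|Z\|_1\le\|Z_t\|_1+2+\tau$. Since the first two conditional moments of $\tau$ are $O(1)$, summing over orders gives
$$\langle\chi\|Z\|_1\rangle=O(\mathcal E).\tag{9}$$
When $\chi_t=0$, we have $\|Z_t\|_1\le\|Y_t\|_1+2m$. Together with (9), this yields
$$\langle\|Z\|_1\rangle\le H+O(\mathcal E).\tag{10}$$

**Bounding the queues.** Let $X_t$ be $Q_t$ without the item set aside, if there is one. Every match along $F$ closes an order. By (2), $SX_t-Z_t$ is therefore $0$, $b_e$ or $s_j$, according to whether no order is open at the start of step $t$, or an order on $e=\{i,j\}$ awaits its first or its second item. In all cases, $\|SX_t-Z_t\|_1\le2$.

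The vector $X_t$ follows ML on $G^\star$, except that it stays unchanged when an order takes the arrival. This has conditional probability at most $\kappa\chi_t$, and it removes an increment $1+2d_i\ge-2\|X_t\|_1$ of the squared norm. By Lemma 1 and the choice $\kappa=\mu_{\min}/(4n)$,
$$\begin{aligned}\mathbb E\big[\|X_{t+1}\|_2^2-\|X_t\|_2^2\mid\mathcal F_t\big]&\le1-2\Delta(X_t)+2\kappa\chi_t\|X_t\|_1\\&\le1-\Delta(X_t)+\chi_t\big(\|Z_t\|_1+2\big).\end{aligned}$$
Summing and using (9) gives $\langle\Delta(X)\rangle=O(\mathcal E)$. By (1),
$$\|Q_t\|_1\le3+\|Z_t\|_1+\frac{2n}{\mu_{\min}}\Delta(X_t).$$
The queue bound now follows from (10).

**Identifying the rates.** Set $\beta=\kappa\min_i\lambda_i/2$. For a horizon $T$, let $t_0\le T$ be the last step with $\chi_{t_0}=0$. It exists because $\chi_0=0$.

At each step with $\chi_t=1$, the open order takes the arrival with conditional probability at least $2\beta$. By the strong law for martingales with bounded increments, orders take at least $2\beta(T-t_0)-o(T)$ arrivals during $[t_0,T)$, almost surely. Each order takes at most two, so at least $\beta(T-t_0)-o(T)$ orders are opened in this interval.

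Over the same interval, the plan adds $\|x\|_1(T-t_0)+o(T)$ to the backlog. Since $\|x\|_1\le\beta$ and $\|O_{t_0}\|_1\le m$, we get $\|O_T\|_1=o(T)$. Hence $N_T/T\to x$. All opened orders except at most one have produced their match. ∎

### B.2 Proof of Theorem 1(2).

Let $\Phi$ be stable with $\ell(\Phi)\le\epsilon$. We may assume that $D=D(\Phi)$ is finite. Take $\gamma\in\Gamma$ with $P_\gamma\ne\emptyset$, and a $P_\gamma$-Lipschitz function $v$. For every $e\in F$,
$$v(w)-v(w-b_e)\le\varphi(b_e)\le\gamma_e.$$
In steady state, $v(W_t)$ is integrable and $\xi_t$ is independent of $W_t$. By (2),
$$0=\mathbb E\big[v(W_{t+1})-v(W_t)\big]\ge\mathbb E\,\hat Lv(W_t)-\gamma\cdot\mu(\Phi)_F.$$
Since $\|W_t\|_1\le\|Q_t\|_1$, it follows that $\epsilon+\theta D\ge\hat\eta(P_\gamma,\theta)$ for all $\theta>0$. Applying Proposition 3 and taking the supremum over $\gamma$ gives
$$\epsilon+\theta(D+c_0)\ge2\sqrt{C\theta}.$$
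With $\theta=C/(D+c_0)^2$, this reads $\epsilon\ge C/(D+c_0)$, that is, $D\ge C/\epsilon-c_0$. ∎

### B.3 Existence of good plans.

**Lemma 3.** *Let $\theta>0$, $a=2\sqrt{C\theta}+c_0\theta$ and $R=1+a/\theta$. Some plan of radius $R$ satisfies $\theta H+g(x)\le a+\theta$.*

*Proof.* A *block* is a finite sequence $U_0,\dots,U_{T-1}\in\mathbb R^F_{\ge0}$ that satisfies the first two conditions of Definition 3 and has $Y_T=0$. Its *performance* is
$$(H,x)=\frac1T\sum_{t<T}\big(\mathbb E\|Y_t\|_1,\ \mathbb EU_t\big).$$
Blocks of length $1$ exist by (3). By the strong law of large numbers, repeating a block on successive arrivals gives a plan with the same $H$ and $x$.

Concatenating blocks produces every rational convex combination of their performances. The closure $\mathcal R$ of the set of performances is therefore convex. Since $\Gamma$ is compact and convex, the minimax theorem [15] gives
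$$\inf_{(H,x)\in\mathcal R}\big[\theta H+g(x)\big]=\sup_{\gamma\in\Gamma}\ \inf_{(H,x)\in\mathcal R}\big[\theta H+\gamma\cdot x\big].$$
It suffices to show that the last infimum is at most $a$ for each $\gamma$.

If $P_\gamma=\emptyset$, Farkas' lemma gives $y\ge0$ with $By=0$ and $\gamma\cdot y<0$. Adding large multiples of $y$ to $U_0$ shows that the infimum is $-\infty$.

Assume now that $P_\gamma\ne\emptyset$. By linear programming duality,
$$\varphi(w)=\max_{z\in P_\gamma}z\cdot w=\min\{\gamma\cdot U:\ U\ge0,\ BU=w\}.\tag{11}$$

**A convex Bellman equation.** For $0<\zeta\le1$, define
$$\mathcal T_\zeta v(w)=\min_{\|y\|_1\le R}\big[\varphi(w-y)+\theta\|y\|_1+\zeta\,\mathbb Ev(y+\xi_0)\big].$$
Consider the convex $P_\gamma$-Lipschitz functions $v$ for which $v-\varphi$ is bounded. They form a complete metric space for the uniform distance. The operator $\mathcal T_\zeta$ preserves this space, because partial minimization preserves convexity, $\varphi$ is subadditive, and $y$ ranges over a compact set.

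For $\zeta<1$, this operator is a contraction. Let $v_\zeta$ be its fixed point and $\tilde v_\zeta=v_\zeta-v_\zeta(0)$. Then
$$(1-\zeta)v_\zeta(0)+\tilde v_\zeta=\mathcal T_\zeta\tilde v_\zeta.$$
The functions $\tilde v_\zeta$ are uniformly Lipschitz and vanish at $0$. Evaluating the equation at $0$ shows that $(1-\zeta)v_\zeta(0)$ is bounded. By the Arzelà–Ascoli theorem, a subsequence $\zeta\uparrow1$ yields a number $a_\gamma$ and a convex $P_\gamma$-Lipschitz function $v$ with
$$a_\gamma+v=\mathcal T_1v.\tag{12}$$

**Bounding $a_\gamma$.** If $\|w\|_1\le R$, taking $y=w$ in (12) gives $\hat Lv(w)+\theta\|w\|_1\ge a_\gamma$. If $\|w\|_1>R$, convexity gives $\hat Lv(w)\ge0$, so the same expression is at least $\theta R$. By Proposition 3,
$$\min(a_\gamma,\theta R)\le\hat\eta(P_\gamma,\theta)\le a.$$
Since $\theta R>a$, we conclude that $a_\gamma\le a$.

**Building a block.** For $t<T-1$, let $Y_{t+1}$ be a minimizer in (12) at $w=Y_t+\xi_t$. Set $Y_T=0$. At every step, let $U_t$ attain the minimum in (11) for $Y_t+\xi_t-Y_{t+1}$.

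Write $\bar v(y)=\theta\|y\|_1+\mathbb Ev(y+\xi_0)$. For $t<T-1$, taking expectations in (12) gives
$$\theta\,\mathbb E\|Y_t\|_1+\gamma\cdot\mathbb EU_t=a_\gamma+\mathbb E\bar v(Y_t)-\mathbb E\bar v(Y_{t+1}).$$
Both $\bar v(Y_t)$ and the cost of the last step are bounded independently of $T$. Hence $\theta H+\gamma\cdot x\to a_\gamma\le a$ as $T\to\infty$. ∎

### B.4 Proof of Theorem 1(1).

We pass from rules to size-based policies through occupation measures, a standard method for constrained Markov decision processes [1].

Let $\mathcal O$ be the set of probability laws $\pi$ on feasible triples $(q,i,j)$ of a state, an arrival and a decision, such that:

- $i$ has law $\lambda$ and is independent of $q$;
- the next state has the same law as $q$;
- the mean $D(\pi)$ of $\|q\|_1$ is finite.

This set is convex. Let $x(\pi)_e$ be the probability of a match along $e\in F$, and let $\ell(\pi)=g(x(\pi))$. The maps $D$ and $x$ are affine, and $\ell$ is convex.

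**Lemma 4.**

1. *If a rule has $\langle\|Q\|_1\rangle<\infty$ and almost sure long-run rate $x$ along $F$, then some $\pi\in\mathcal O$ satisfies $x(\pi)=x$ and $D(\pi)\le\langle\|Q\|_1\rangle$.*
2. *For every $\pi\in\mathcal O$, there are stable random size-based policies whose delay and loss are arbitrarily close to $D(\pi)$ and $\ell(\pi)$.*

*Proof.* (1) The time averages of the laws of $(Q_t,I_t,J_t)$ are tight, so a subsequence converges in total variation to some $\pi$. Independence passes to the limit. The averaged laws of $Q_t$ and $Q_{t+1}$ over $t<T$ differ by at most $1/T$, which gives invariance. Bounded convergence gives $x(\pi)=x$, and Fatou's lemma gives the bound on $D(\pi)$.

(2) Consider the policy that takes a uniformly random feasible decision with probability $\zeta>0$, and follows ML on $G$ otherwise. It is irreducible on $\mathbb N^n$. By (5), its drift for $\|q\|_2^2$ is at most
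$$1-\big((1-\zeta)\delta-2\zeta\big)\|q\|_1.$$
For small $\zeta$, it is therefore stable with finite delay. Its stationary law $\pi_0\in\mathcal O$ gives positive mass to every feasible triple.

For $0<t<1$, let $\pi'=(1-t)\pi+t\pi_0$, and draw each decision from $\pi'(\cdot\mid q,i)$. This policy is irreducible on $\mathbb N^n$, and the first marginal of $\pi'$ is an invariant probability law for it. So it is stable, with delay $D(\pi')$ and loss $\ell(\pi')$. Let $t\to0$. ∎

*Proof of Theorem 1(1).* Consider the plan of Lemma 3 as $\theta\to0$. Its radius is $R=O(\theta^{-1/2})$, and its rate satisfies
$$\|x\|_1\le\frac{g(x)}{\min_e\gamma_e^\circ}=O(\theta^{1/2}).$$
For small $\theta$, Proposition 4 applies with $R\|x\|_1=O(1)$. Set $s=1/\theta$. By Lemma 4(1), there is a constant $c_2$ such that
$$\inf_{\pi\in\mathcal O}\big[D(\pi)+s\,\ell(\pi)\big]\le2\sqrt{Cs}+c_2\tag{13}$$
for all large $s$. The left-hand side is non-decreasing in $s$. After enlarging $c_2$, inequality (13) therefore holds for all $s\ge0$.

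Define
$$D^\star(\epsilon)=\inf\{D(\pi):\ \pi\in\mathcal O,\ \ell(\pi)\le\epsilon\}.$$
This function is convex and non-increasing on $(0,\infty)$. It is finite there, because (13) shows that the loss can be arbitrarily small.

Let $-s\le0$ be a subgradient of $D^\star$ at $\epsilon$. For every $\pi\in\mathcal O$ and every $\epsilon'>\ell(\pi)$,
$$D(\pi)\ge D^\star(\epsilon')\ge D^\star(\epsilon)-s(\epsilon'-\epsilon).$$
Letting $\epsilon'\downarrow\ell(\pi)$ and using (13), we obtain
$$D^\star(\epsilon)\le2\sqrt{Cs}-s\epsilon+c_2\le\frac C\epsilon+c_2.$$

Finally, choose $\epsilon''\in(0,\epsilon)$ with $C/\epsilon''\le C/\epsilon+1$. Some $\pi\in\mathcal O$ has $\ell(\pi)\le\epsilon''$ and $D(\pi)\le C/\epsilon+c_2+2$. By Lemma 4(2), some stable random size-based policy has loss at most $\epsilon$ and delay at most $C/\epsilon+c_2+3$. Theorem 1 follows with $c=\max(c_0,c_2+3)$. ∎
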